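# ON THE OPTIMAL RATE OF PRIMAL-DUAL FEEDBACK WITH CONVEXLIKE AVERAGING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual steepest descent algorithm builds its iterates from best responses and averages. Zhu proved that it halves the duality gap in $O(\gamma^2)$ iterations, where $\gamma$ measures the coupling of the primal and dual variables. We observe that this estimate needs nothing of the averages except Jensen's inequality, and we ask for the best rate obtainable on those terms. For saddle point problems on metric spaces, with quadratic growth at best responses and coupling at most $\gamma$, the answer is of order $\gamma\log\gamma$. First, we attain this rate by feeding back earlier iterates in a dyadic pattern. No linear structure or curvature bound is required. Secondly, we prove for large $\gamma$ that no method generating its points by best responses and averaging does better on this class. The hard example is an extended linear-quadratic program in which each ordinary average is replaced by a point that dominates it.

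**Keywords.** Extended linear-quadratic programming, primal-dual feedback, best response, convexlike function, acceleration, lower complexity bound.

## 1. Introduction.

Given a Lagrangian $L:U\times V\to\mathbb R$, consider the problems

$$(\mathcal P)\quad\text{minimize } f(u):=\sup_{v\in V}L(u,v),\qquad\qquad(\mathcal Q)\quad\text{maximize } g(v):=\inf_{u\in U}L(u,v).$$

In fully quadratic extended linear-quadratic programming, $U$ and $V$ are convex polyhedra and

$$L(u,v)=p\cdot u+\tfrac12u\cdot Pu+q\cdot v-\tfrac12v\cdot Qv-v\cdot Ru,\tag{1.1}$$

with $P$ and $Q$ positive definite. Let $F(u)$ maximize $L(u,\cdot)$ and let $G(v)$ minimize $L(\cdot,v)$. We call these points *best responses*.

The primal-dual steepest descent algorithm (PDSD) of Zhu and Rockafellar [2] moves from $u$ toward $G(F(u))$ and from $v$ toward $F(G(v))$. In the backward feedback of Zhu [1], the results are then exchanged for $G(v)$ and $F(u)$ whenever those are better.

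**Theorem 1.1 [1] (rate of PDSD).** *In the fully quadratic case, let $\gamma=\|Q^{-1/2}RP^{-1/2}\|\ge1$. With step length $1/(2\gamma^2)$ and backward feedback, each iteration multiplies the duality gap $f(u)-g(v)$ by at most $(4\gamma^2-1)/(4\gamma^2+1)$.*

This algorithm never needs to subtract two points, and its estimate holds far beyond (1.1). Let $U$ and $V$ be nonempty metric spaces, let $\gamma\ge1$, and assume the following.

**(A1) Averaging.** For $u,u'\in U$ and $t\in(0,1)$, a point $[u,u']_t\in U$ is given such that
$$L([u,u']_t,v)\le(1-t)L(u,v)+tL(u',v)\quad\text{for all }v\in V.$$
Points $[v,v']_t\in V$ are given likewise, with the inequality reversed.

**(A2) Growth.** There are mappings $F:U\to V$ and $G:V\to U$ such that, for all $u$ and $v$,
$$L(G(v),v)+\tfrac12d(u,G(v))^2\le L(u,v)\le L(u,F(u))-\tfrac12d(v,F(u))^2.$$

**(A3) Coupling.** For all $u,u',v,v'$,
$$|L(u,v)-L(u,v')-L(u',v)+L(u',v')|\le\gamma\,d(u,u')\,d(v,v').$$

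Assumption (A1) is Ky Fan's convexlike condition [3]. It does not relate the averages to the metric. The Lagrangian (1.1) satisfies all three assumptions with line segments and the $P$- and $Q$-norms.

Geodesic spaces give further examples. Suppose that $L$ is strongly convex-concave with modulus 1 along geodesics and that best responses exist. Then (A1) and (A2) hold, whatever the curvature. On a Riemannian manifold, (A3) holds when $\operatorname{grad}_uL(u,v)$ is $\gamma$-Lipschitz in $v$.

We shall see that the estimate of Theorem 1.1 remains true under (A1)–(A3). With line segments, Nesterov's acceleration [4] improves the order $\gamma^2$ to $\gamma$; see [5], [6], [7] for game-theoretic, primal-dual and adaptive versions. That improvement depends on how the average $[u,u']_t$ moves when $u'$ moves, and (A1) gives no such information.

A related issue arises for smooth problems on manifolds, where gradient or proximal steps are used instead of best responses. The curvature-independent estimate of Cai et al. [8] is quadratic in the condition number. The nearly linear estimate of Roux, Martínez-Rubio and Pokutta [9] assumes nonpositive curvature.

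We therefore ask whether $\gamma^2$ is the price of knowing only Jensen's inequality. We know of no earlier result that improves on it under (A1)–(A3). The answer is that the price is a single logarithm. For large $\gamma$ and $\delta\le\frac12$, the worst-case number of rounds of best responses and averaging needed to reduce the gap by a factor $\delta$ is

$$\Theta\big(\gamma\,\log\gamma\,\log(1/\delta)\big).$$

Section 2 states the algorithm with three update rules, two of which do not use $\gamma$. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 recalls an additional property of averages under which the logarithm disappears. The upper bound covers geodesic averaging, but the averages in our lower bound are not geodesic, and we leave open whether the logarithm is necessary in that subclass.

## 2. The Dyadic Feedback Algorithm.

Assumptions (A1)–(A3) are in force from now on. Give $X=U\times V$ the metric $d(x,x')^2=d(u,u')^2+d(v,v')^2$. For $x=(u,v)$ and $x'=(u',v')$, put

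$$\Phi(x,x')=L(u,v')-L(u',v),\qquad B(x)=(G(v),F(u)),\qquad\varepsilon(x)=f(u)-g(v).$$

Then $\Phi$ is antisymmetric and $\varepsilon(x)=\Phi(x,B(x))$. The pair $B(x)$ is the one offered by backward feedback.

Averages in $X$ are taken componentwise. The average $\hat x$ of points $x_1,\dots,x_m$ with positive weights $w_i$ is formed by adjoining the points one at a time, the $i$th with $t=w_i/(w_1+\dots+w_i)$. Whatever order is chosen, (A1) gives

$$\Big(\sum_iw_i\Big)\Phi(\hat x,y)\le\sum_iw_i\Phi(x_i,y)\quad\text{for all }y\in X.\tag{2.1}$$

**Proposition 2.1 (basic inequalities).** *For all $x,y,z\in X$,*

$$\Phi(x,y)\le\varepsilon(x)-\tfrac12d(y,B(x))^2,\tag{2.2}$$
$$\Phi(x,y)+\Phi(y,z)-\Phi(x,z)\le\gamma\,d(x,y)\,d(y,z).\tag{2.3}$$

*Moreover, $d(x,B(x))^2\le2\varepsilon(x)$, and $d(x,\bar x)^2\le2\varepsilon(x)$ if $\bar x$ is a saddle point.*

*Proof.* Adding the two inequalities in (A2) gives (2.2). Number the points $x,y,z$ by $1,2,3$ and write $L_{ij}=L(u_i,v_j)$. The left side of (2.3) equals

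$$(L_{12}-L_{13}-L_{22}+L_{23})+(L_{22}-L_{21}-L_{32}+L_{31}).$$

By (A3) this is at most $\gamma d(u_1,u_2)d(v_2,v_3)+\gamma d(u_2,u_3)d(v_1,v_2)$, and the Cauchy–Schwarz inequality gives (2.3).

Taking $y=x$ in (2.2) gives the bound on $d(x,B(x))$. At a saddle point $\varepsilon(\bar x)=0$, so $B(\bar x)=\bar x$. Hence $\varepsilon(x)\ge-\Phi(\bar x,x)\ge\frac12d(x,\bar x)^2$. ∎

**Proposition 2.2 (descent along an average).** *For $u,u'\in U$ and $t\in(0,1)$,*

$$f([u,u']_t)\le f(u)-t\big(f(u)-L(u',F(u))\big)+\tfrac12\gamma^2t^2d(u,u')^2.\tag{2.4}$$

*The symmetric statement holds for $g$.*

*Proof.* Let $w=F(u)$. For every $v$, assumptions (A1)–(A3) give

$$\begin{aligned}L([u,u']_t,v)&\le L(u,v)+t\big(L(u',v)-L(u,v)\big)\\&\le f(u)-\tfrac12d(v,w)^2+t\big(L(u',w)-f(u)\big)+t\gamma\,d(u,u')\,d(v,w).\end{aligned}$$

Maximize the right side over the number $d(v,w)$. ∎

For $u'=G(F(u))$, assumption (A2) gives $\frac12d(u,u')^2\le f(u)-g(F(u))$, and (2.4) becomes [1, Lemma 2.4]. The proof of Theorem 1.1 uses only that lemma and the update rule, so it carries over unchanged.

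The new algorithm keeps the feedback of $B(x)$ and also feeds back certain earlier iterates. For $n\ge1$, define

$$D(n)=\{\,n-2^j : j\ge0,\ 2^j\text{ divides }n\,\}.$$

For example, $D(7)=\{6\}$ and $D(12)=\{11,10,8\}$.

For $\Gamma\ge1$, let $N(\Gamma)=2^k$, where $k$ is the least nonnegative integer with $2^k\ge\Gamma(k+3)$. This inequality holds once $k\ge\max\{7,2\log_2\Gamma\}$, and minimality gives $2^{k-1}<\Gamma(k+2)$. Therefore

$$N(\Gamma)<4\Gamma\log_2\Gamma+18\Gamma.\tag{2.5}$$

The definition also shows that $N$ is nondecreasing and that $N(2\Gamma)\ge2N(\Gamma)$.

**Dyadic Feedback Algorithm (DF).**

*Step 0 (initialization).* Choose $x^0=(u^0,v^0)\in X$ and one of the rules in Step 2. Set $n:=0$. Set $\Gamma:=\gamma$ under rule (ii), and $\Gamma:=1$ under rule (iii).

*Step 1 (best responses).* Compute $y^n:=B(x^n)$. Stop if $\varepsilon(x^n)=0$. Otherwise increase $n$ by 1.

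*Step 2 (feedback).* Form $x^n$ from $y^{n-1}$ and the points $x^m$, $m\in D(n)$, by the chosen rule.

(i) *Perfect search.* Take subsets of $U$ and $V$ that contain the components of these points and are closed under averaging. Let $u^n$ minimize $f$ on the first and $v^n$ maximize $g$ on the second. This rule presupposes that the extrema are attained.

(ii) *Fixed weights.* Let $x^n$ be the average with weight $1$ on $y^{n-1}$, weight $\Gamma$ on each $x^m$ with $m\in D(n)$, and an additional weight $n-1$ on $x^{n-1}$.

(iii) *Adaptive weights.* Proceed as in (ii), with $\Gamma$ revised in Step 3.

*Step 3 (restart).* Under rules (ii) and (iii), a cycle ends when $n=N(\Gamma)$. At that time, if the rule is (iii) and $\varepsilon(x^n)>\frac12\varepsilon(x^0)$, double $\Gamma$ and keep $x^0$; otherwise set $x^0:=x^n$. In both cases reset $n:=0$. Whether or not a cycle has ended, return to Step 1.

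An iteration under (ii) or (iii) evaluates $F$ and $G$ once each. It performs fewer than two averagings in $X$ on average over a cycle, and $O(\log N(\Gamma))$ points are stored. With $\Gamma=0$ the weights would be those of ordinary fictitious play. Returning toward old iterates on several time scales also occurs in the nested Lookahead method [10].

With line segments, the sets in rule (i) can be convex hulls, whose mean dimension is at most two. They can also be the hulls of the starting point and all responses found so far. That choice is the anytime double oracle method of McAleer et al. [11], so Theorem 3.1 below applies to it as well.

The analysis rests on one lemma. For $N=2^k$, let

$$\mathcal D_N=\{(m,n):1\le n\le N,\ m\in D(n)\}.$$

These are the pairs of endpoints of the dyadic subintervals of $[0,N]$ of length at least 1. The proof uses the dyadic subdivision familiar from the theory of Young integration.

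**Lemma 2.3.** *Let $N=2^k$, $y^0=B(x^0)$, and let $y^1,\dots,y^N\in X$ be arbitrary. Then*

$$\sum_{n=1}^N\Phi(y^{n-1},y^n)\le\gamma\,\varepsilon(x^0)+\frac\gamma2\sum_{(m,n)\in\mathcal D_N}d(y^m,y^n)^2.\tag{2.6}$$

*Proof.* Let $(m,n)\in\mathcal D_N$ have $n-m\ge2$ and midpoint $l$. By (2.3),

$$\Phi(y^m,y^l)+\Phi(y^l,y^n)-\Phi(y^m,y^n)\le\tfrac\gamma2\big(d(y^m,y^l)^2+d(y^l,y^n)^2\big).$$

Sum over all such pairs. The left sides telescope to $\sum_n\Phi(y^{n-1},y^n)-\Phi(y^0,y^N)$. On the right, each pair in $\mathcal D_N$ except $(0,N)$ occurs once.

Finally, apply (2.3) to $x^0,y^0,y^N$. Since $\Phi(x^0,y^N)\le\Phi(x^0,y^0)$,

$$\Phi(y^0,y^N)\le\gamma\,d(x^0,y^0)\,d(y^0,y^N)\le\gamma\,\varepsilon(x^0)+\tfrac\gamma2d(y^0,y^N)^2.$$

Adding this inequality gives (2.6). ∎

## 3. Global Linear Convergence of the DF Algorithm.

Write $\varepsilon_n=\varepsilon(x^n)$. The statements below apply as long as the algorithm has not stopped at a saddle point.

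**Theorem 3.1 (convergence with rules (i) and (ii)).** *Assume (A1)–(A3).*

*(a) If $2^k$ steps are taken from $x^0$ with the weights of rule (ii) and any $\Gamma\ge\gamma$, then*

$$\varepsilon_{2^k}\le\frac{\Gamma(k+2)}{2^k+\Gamma(k+1)}\,\varepsilon_0.\tag{3.1}$$

*In particular, a cycle of length $N(\Gamma)$ at least halves the gap.*

*(b) Under rule (i), for all integers $i,k\ge0$,*

$$\varepsilon_{(i+1)2^k}\le\frac{\gamma(k+2)}{2^k+\gamma(k+1)}\,\varepsilon_{i2^k}.$$

*Consequently, either rule reduces the gap by a factor $\delta\in(0,1)$ within $(4\gamma\log_2\gamma+18\gamma)\lceil\log_2(1/\delta)\rceil$ iterations.*

*Proof.* The weights defining $x^n$ add up to $n+\Gamma|D(n)|$. Apply (2.1) with $y=y^n$, and then (2.2) to each earlier iterate. This gives

$$\big(n+\Gamma|D(n)|\big)\varepsilon_n\le\Phi(y^{n-1},y^n)+(n-1)\varepsilon_{n-1}+\Gamma\sum_{m\in D(n)}\Big(\varepsilon_m-\tfrac12d(y^m,y^n)^2\Big).\tag{3.2}$$

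Sum over $1\le n\le N=2^k$. An integer $n$ with $0<n<N$ is the left endpoint of exactly $|D(n)|$ pairs in $\mathcal D_N$, and the right endpoint of as many. Each of $0$ and $N$ belongs to $k+1$ pairs. All the intermediate gaps therefore cancel, leaving

$$\big(N+\Gamma(k+1)\big)\varepsilon_N\le\Gamma(k+1)\varepsilon_0+\sum_{n=1}^N\Phi(y^{n-1},y^n)-\frac\Gamma2\sum_{(m,n)\in\mathcal D_N}d(y^m,y^n)^2.$$

Lemma 2.3 and $\gamma\le\Gamma$ give (3.1). When $2^k\ge\Gamma(k+3)$, the ratio in (3.1) is at most $\frac12$.

Under rule (i), let $x'=(u',v')$ be one of the points from which $x^n$ is formed. Then $f([u^n,u']_t)\ge f(u^n)$ for all $t$. Dividing (2.4) by $t$ and letting $t\to0$ yields $L(u',F(u^n))\ge f(u^n)$. Symmetrically, $L(G(v^n),v')\le g(v^n)$. Thus $\varepsilon_n\le\Phi(x',y^n)$.

Combining these inequalities with the weights of rule (ii) gives (3.2) with $\Gamma=\gamma$. Since $iN+D(n)\subset D(iN+n)$ for $1\le n\le N$, the same argument applies to the block of iterates beginning at $iN$. This proves (b). The iteration count follows from (2.5). ∎

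**Theorem 3.2 (convergence with rule (iii)).** *Assume (A1)–(A3). Under rule (iii), $\Gamma$ stays below $2\gamma$ and is eventually constant. The gap is reduced by a factor $\delta\in(0,1)$ within $N(2\gamma)\big(1+\lceil\log_2(1/\delta)\rceil\big)$ iterations.*

*Proof.* By Theorem 3.1(a), a cycle can fail to halve the gap only when $\Gamma<\gamma$. This gives the assertions about $\Gamma$. Since $N(2\Gamma)\ge2N(\Gamma)$, the failed cycles have total length at most $N(2\gamma)$. Every other cycle halves the gap and has length at most $N(2\gamma)$. ∎

If a saddle point exists, Proposition 2.1 converts these estimates into bounds on the squared distance to it.

## 4. A Matching Lower Bound.

The logarithm in Theorem 3.1 counts the dyadic scales. We now show that no other arrangement of the feedback avoids it.

Begin with the sets $\{u^0\}$ and $\{v^0\}$. A *round* adjoins $F(u)$ and $G(v)$ for all points $u,v$ found so far, and then closes both sets under averaging and limits. A pair of points available after $n$ rounds is *reachable in $n$ rounds*.

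A method in this model may have unlimited memory, evaluate $L$, $f$ and $g$ without charge, and choose its weights with full knowledge of the problem. An iteration of PDSD or DF uses a bounded number of rounds, provided its searches are confined to reachable points.

**Theorem 4.1 (necessity of the logarithm).** *For every sufficiently large $\gamma$ and every integer $N\ge1$, there exist a fully quadratic problem (1.1) with $\|Q^{-1/2}RP^{-1/2}\|\le\gamma$, an averaging rule satisfying (A1), and a point $x^0$ with $\varepsilon(x^0)>0$, such that*

$$\varepsilon(x)\ge\frac23\exp\Big(-\frac{500\,n}{\gamma\ln\gamma}\Big)\,\varepsilon(x^0)\tag{4.1}$$

*whenever $x$ is reachable in $n<N$ rounds. Hence, under (A1)–(A3), a reduction by a factor $\delta\le\frac12$ requires at least $\gamma\ln\gamma\,\ln(1/\delta)/1250$ rounds in the worst case.*

The proof follows the usual chain pattern [4, Section 2.1], in which each round uncovers one more position. The logarithm comes from the fact that the matrix with entries $1/(k-j)$ is bounded while its triangular part is not [12].

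That matrix alone would let best responses jump ahead in the chain. To prevent this, we place two strategies at each position, a *plain* one and a *shielded* one. The averaging rule replaces small amounts of the plain strategy by the shielded one.

**The example.** Set

$$a=\frac\gamma{11},\qquad M=\lfloor a^{1/14}\rfloor,\qquad K=\sum_{i=2}^M\frac1i,\qquad c=aK,$$
$$r=\sqrt{\frac c{c+3}},\qquad\rho=1-\frac1M,\qquad C=M^8,\qquad W=8aM^2.$$

Take $\gamma$ so large that $M\ge810$. Then

$$c(1-r^2)=3r^2,\qquad r^2\ge\tfrac45,\qquad r^{-2M}\le2,\qquad\rho^M\ge\tfrac14,\qquad W\ge8C^2.\tag{4.2}$$

Let $\varphi$ be the odd function on the integers defined by

$$\varphi(m)=m\sum_{i=m+1}^M\frac1i+\frac{Km}M\quad(0\le m\le M),\qquad\varphi(m)=K\quad(m\ge M).$$

Its increments $\omega(m)=\varphi(m)-\varphi(m-1)$ vanish for $m>M$, and

$$\omega(m)=\sum_{i=m}^M\frac1i-1+\frac KM\qquad(1\le m\le M).\tag{4.3}$$

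Thus $\varphi$ is concave on $[0,M]$, with $\varphi(1)\ge K=\varphi(M)$. Consequently $b(m):=\varphi(m)-K$ satisfies $0\le b(m)\le M$ for $m\ge1$, and vanishes for $m\ge M$. Define a nonnegative function $\beta$ by

$$\beta(m)=W\rho^m,\qquad\beta(0)=0,\qquad\beta(-m)=a\,b(m)\qquad(m\ge1).$$

The set of positions is $J=\{1-M\}\cup\{1,\dots,N\}$. Let $U=V$ consist of the pairs $u=(\mu,s)$ in which $\mu$ is a probability vector on $J$ and $0\le s_j\le\mu_j$ for $1\le j\le N$. We put $s_{1-M}=0$. This set is a simplex, with plain vertices $(e_j,0)$ for $j\in J$ and shielded vertices $(e_j,e_j)$ for $j\ge1$.

Writing $r_{jk}=r^{2\max\{j,k\}}$, define

$$H(u)=\frac c6\sum_{j,k\in J}r_{jk}\mu_j\mu_k+\frac C2\sum_{j,k\ge1}r_{jk}\rho^{|j-k|}s_js_k+\sum_{j\ge1}r^{2j}(\mu_j-s_j),$$

$$S(u,u')=a\sum_{j,k\in J}r_{jk}\,\varphi(k-j)\,\mu_j\mu'_k,\qquad T(u,u')=\sum_{j,k\ge1}r_{jk}\,\beta(k-j)\,\mu_js'_k,$$

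$$L(u,u')=H(u)-H(u')+S(u,u')+T(u,u')-T(u',u).\tag{4.4}$$

This has the form (1.1), with $P=Q$ the Hessian of $H$. Since $L$ is antisymmetric, $F=G$ and $\varepsilon(u,v)=f(u)+f(v)$.

**Lemma 4.2.** *The matrix $P$ is positive definite, and $\|Q^{-1/2}RP^{-1/2}\|\le\gamma$.*

*Proof.* For an arbitrary real vector $u=(\mu,s)$, put $\lambda_j=r^j\mu_j$ and $\sigma_j=r^js_j$, extended by zero to all integers. Hats denote Fourier series. Since $r_{jk}=r^{j+k}r^{|j-k|}$,

$$\|u\|_P^2=\frac1{2\pi}\int_{-\pi}^{\pi}\big(w_1|\hat\lambda|^2+w_2|\hat\sigma|^2\big)\,d\theta,$$

where, by (4.2),

$$w_1=\frac{r^2}{|1-re^{i\theta}|^2}\ge\frac15,\qquad w_2=\frac{C(1-r^2\rho^2)}{|1-r\rho e^{i\theta}|^2}\ge\frac C{2M}.$$

Hence $P$ is positive definite. Also $\sum_m\beta(m)\le WM+aM^2\le9aM^3$, so

$$|T(u,u')|\le9aM^3\|\lambda\|\,\|\sigma'\|\le9a\sqrt{10/M}\,\|u\|_P\|u'\|_P\le a\|u\|_P\|u'\|_P.$$

Next, $S(u,u')=a\sum\psi(k-j)\lambda_j\lambda_k'$ with $\psi(m)=r^{|m|}\varphi(m)$. Its norm relative to $\|\cdot\|_P$ is at most $a\sup|\hat\psi|/w_1=(a/r)\sup|\hat\chi|$, where

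$$\chi(m)=(r+r^{-1})\psi(m)-\psi(m+1)-\psi(m-1).$$

The function $\chi$ is odd, and $\chi(m)=r^{m-1}\omega(m)-r^{m+1}\omega(m+1)$ for $m\ge1$. By (4.3), it vanishes for $m>M$, satisfies $|\chi(M)|\le1$, and has the form

$$\chi(m)=\frac{r^{m+1}}m+r^{m-1}(1-r^2)\,\omega(m)\qquad(1\le m<M).$$

The absolute values of the last terms sum to at most $3M(K+1)/c\le1$. For the first terms we use the classical bound $|\sum_{m=1}^n m^{-1}\sin m\theta|\le2$, valid for all $n$ and $\theta$. By Abel summation it persists with the decreasing factors $r^{m+1}$ inserted.

Thus $|\hat\chi|\le2(2+1+1)=8$, and $S$ has norm at most $8a/r\le9a$. The bilinear part of (4.4) therefore has norm at most $11a=\gamma$. ∎

**The averaging rule.** Call $u\in U$ *reduced* if $\partial H/\partial s_j\ge0$ at $u$ for each $j\ge1$ with $s_j<\mu_j$. Since $r_{jk}\le r^{2j}$, a reduced point satisfies

$$\sum_{k\ge1}\rho^{|j-k|}s_k\ge\frac1C\qquad\text{whenever }j\ge1\text{ and }s_j<\mu_j.\tag{4.5}$$

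Let $\Pi(\mu,s)=(\mu,s^*)$, where $s^*$ minimizes $H(\mu,\cdot)$ subject to $s_j\le s_j^*\le\mu_j$ for $j\ge1$. The optimality conditions show that $\Pi u$ is reduced.

Replacing $u$ by $\Pi u$ does not increase $H(u)$. It leaves $S(u,u')$ and $T(u,u')$ unchanged, and it does not decrease $T(u',u)$. Hence

$$L(\Pi u,u')\le L(u,u')\quad\text{for all }u,u'\in U.$$

It follows that $[u,u']_t:=\Pi\big((1-t)u+tu'\big)$, used in both $U$ and $V$, satisfies (A1).

For $0\le n\le N$, let $U_n$ be the set of reduced points with $\mu_j=0$ for all $j>n$. It is closed under averaging and limits. The only point of $U_0$ is $u^0=(e_{1-M},0)$.

**Lemma 4.3.** *If $n<N$ and $u\in U_n$, then $F(u)\in U_{n+1}$.*

*Proof.* Let $u'=F(u)$. This point is reduced, since otherwise increasing some $s'_j$ would lower $H(u')$ without lowering the other terms of (4.4).

Every vertex carrying weight in $u'$ maximizes the linear function defined by $\nabla_{u'}L(u,u')$. For $k>n$, the larger of its values at the two vertices in position $k$ is

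$$\nu_k=\alpha_k+\pi_k+\max\{-r^{2k},\eta_k\},$$

where

$$\alpha_k=cr^{2k}-\frac c3\sum_{i\in J}r_{ki}\mu'_i,\qquad\pi_k=ar^{2k}\sum_{j=1}^nb(k-j)(\mu_j-s_j)\ge0,$$

$$\eta_k=Wr^{2k}\sum_{j=1}^n\rho^{k-j}\mu_j-C\sum_{i\ge1}r_{ki}\rho^{|k-i|}s'_i.$$

Fix $k=n+1$ and $l>k$. It suffices to prove $\nu_k>\nu_l$.

Since $r_{ki}-r_{li}\le r^{2k}-r^{2l}$, we obtain from (4.2) that

$$\alpha_k-\alpha_l\ge\tfrac23c\,(r^{2k}-r^{2l})\ge2r^{2k+2}>r^{2k}.$$

We also have $\eta_l\le(r^2\rho)^{l-k}\eta_k$. Indeed, in passing from $k$ to $l$ the first term of $\eta_k$ is multiplied by exactly this factor, and each subtracted term is multiplied by at least this factor. With $\eta_k^+=\max\{\eta_k,0\}$, it follows that

$$\max\{-r^{2l},\eta_l\}\le\rho\,\eta_k^+,\qquad\max\{-r^{2k},\eta_k\}\ge\eta_k^+-r^{2k}.$$

Therefore

$$\nu_k-\nu_l>\frac{\eta_k^+}M-\pi_l.\tag{4.6}$$

If $\pi_l=0$ we are done. Otherwise there is a position $j$ with $1\le j\le n$, $s_j<\mu_j$ and $l-j<M$. Put $\Lambda=\sum_{i=1}^n\rho^{k-i}\mu_i$. By (4.5) and (4.2),

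$$\frac1C\le\sum_{i=1}^n\rho^{j-i}\mu_i=\rho^{j-k}\Lambda\le4\Lambda.$$

Thus $W\Lambda\ge2C$, and

$$\eta_k\ge r^{2k}(W\Lambda-C)\ge\tfrac12r^{2k}W\Lambda=4aM^2r^{2k}\Lambda.$$

Every position $i$ contributing to $\pi_l$ has $k-i<M$, so $\rho^{k-i}\ge\frac14$. Hence $\pi_l\le4aMr^{2k}\Lambda\le\eta_k/M$, and (4.6) gives $\nu_k>\nu_l$. ∎

*Proof of Theorem 4.1.* Start from $x^0=(u^0,u^0)$. By Lemma 4.3, all pairs reachable in $n$ rounds lie in $U_n\times U_n$.

Let $u\in U_n$ and $k=n+1\le N$, and test $u$ against $u'=(e_k,0)$. We have $H(u)\ge\frac c6r^{2k}$ and $H(u')=(\frac c6+1)r^{2k}$, while the bilinear terms in (4.4) add up to $cr^{2k}+\pi_k$. Hence

$$f(u)\ge(c-1)r^{2n+2}>0.$$

For the starting point, both $T$-terms vanish, $H(u')\ge0$ and $S(u^0,u')\le c$ for every $u'\in U$. Therefore $f(u^0)\le\frac c6r^{2-2M}+c\le\frac43c$. Every pair $x$ reachable in $n<N$ rounds thus satisfies

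$$\frac{\varepsilon(x)}{\varepsilon(x^0)}\ge\frac34\cdot\frac{c-1}{c+3}\,r^{2n}\ge\frac23e^{-3n/c}.$$

Finally, $c/(\gamma\ln\gamma)\to1/154$ as $\gamma\to\infty$, which gives (4.1) for large $\gamma$. The last assertion follows by taking $N$ large, since $\ln(2/(3\delta))\ge\frac25\ln(1/\delta)$ for $\delta\le\frac12$. ∎

## 5. Other Update Schemes.

Suppose that the averages in $U$ satisfy, in addition,

$$d([u,z]_t,[u,z']_t)\le t\,d(z,z').\tag{5.1}$$

This holds for line segments, and for geodesics in spaces of nonpositive curvature. The standard accelerated scheme then applies. The method and its argument are not new [4], [5]. We give them in the present notation to show where (5.1) enters.

**Proposition 5.1 (acceleration under (5.1)).** *Assume (A1)–(A3) and (5.1). Let $\tau\in(0,1)$ solve $\gamma^2\tau^2=1-\tau$. Given $(u,v)$, set*

$$\tilde u=[u,G(v)]_\tau,\qquad v^+=[v,F(\tilde u)]_\tau,\qquad u^+=[u,G(v^+)]_\tau.$$

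*Then $\varepsilon(u^+,v^+)\le(1-\tau)\,\varepsilon(u,v)$.*

*Proof.* Write $z=G(v)$, $z^+=G(v^+)$ and $w=F(\tilde u)$. For every $v'$, (A2) and (A3) give

$$L(u^+,v')\le L(u^+,w)-\tfrac12d(v',w)^2+\gamma\,d(u^+,\tilde u)\,d(v',w)\le L(u^+,w)+\tfrac12\gamma^2d(u^+,\tilde u)^2.$$

By (A1) and (5.1),

$$f(u^+)\le(1-\tau)f(u)+\tau L(z^+,w)+\tfrac12(1-\tau)d(z,z^+)^2.$$

By (A1) and (A2),

$$g(v^+)\ge(1-\tau)g(v)+\tau L(z^+,w)+\tfrac12(1-\tau)d(z,z^+)^2.$$

Subtract the second inequality from the first. ∎

Since $\tau\ge1/(\gamma+1)$, the gap of problem (4.4) can be halved in $O(\gamma)$ rounds when ordinary averages are used. If each average is replaced by its image under $\Pi$, which is at least as good against every opponent, Theorem 4.1 forces order $\gamma\log\gamma$ rounds. The guarantees of PDSD and DF survive every such replacement, and no guarantee of order $\gamma$ does.

For strongly convex-concave problems satisfying (A3) on general geodesic spaces, with best responses attained and averages taken along geodesics, Theorem 3.1 halves the gap in $O(\gamma\log\gamma)$ rounds. The Euclidean chain of [4, Section 2.1] requires order $\gamma$. We have not determined the exact order for this subclass.
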